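# SHARP BOUNDS FOR THE COST OF THE SMOOTHNESS CONSTRAINT IN A SHAPE OPTIMIZATION PROBLEM WITH MIXED BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Peichl fit an unknown wall $x=\gamma(y)$ to interior measurements under the constraints $\mu\le\gamma\le\nu$ and $|\gamma|_{H^2}\le\rho$. We determine how far the second constraint can be relaxed when the source is bounded and nonnegative. If the data cannot be matched exactly, every minimizer without this constraint is a comb with finitely many teeth. If moreover neither $\gamma\equiv\mu$ nor $\gamma\equiv\nu$ is optimal, the optimal value exceeds its limit by a quantity of exact order $\rho^{-2/3}$. For a uniformly positive source, data on a vertical line generated by a Lipschitz wall strictly between $\mu$ and $\nu$, and rough noise of size $\delta$, the number of teeth is of exact order $\log(1/\delta)$.

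**AMS (MOS) subject classification:** 49Q10, 35J20, 35R30

## 1. Introduction and motivation

This paper studies the limit $\rho\to\infty$ in the problem

$$(\mathcal P_\rho)\quad\begin{cases}\min J(\gamma)=\int_{\mathcal C}|u_\gamma-z|^2\,ds\\ \text{subject to } \mu\le\gamma\le\nu,\quad |\gamma|_{H^2(0,1)}\le\rho .\end{cases}$$

Here $u_\gamma$ solves $-\Delta u=f$ in $\{\gamma(y)<x<1,\ 0<y<1\}$. It vanishes on the wall $x=\gamma(y)$ and on $x=1$, and it has zero normal derivative on the horizontal sides. The data $z$ are given on a curve $\mathcal C$ to the right of $x=\nu$.

Kunisch and Peichl [9] introduced $(\mathcal P_\rho)$ as a model for locating the inner surface of a furnace from temperature readings. They proved that it has a solution for fixed $\rho$. They also showed, for sufficiently regular walls, that the gradient of $J$ is the product of two Lagrange multipliers, which are the fluxes of the state and of the adjoint state through the wall. The bounds $\mu,\nu$ have a physical meaning, whereas $\rho$ provides compactness. One may therefore hope that $\rho$ becomes irrelevant once it is large.

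Our main contribution is a lower bound which rules this out. Let $f\ge0$ be bounded and nontrivial on $\{x>\nu\}$, and let $J^*$ be the infimum of $J$ under the pointwise bounds alone. Suppose that $0<J^*<\min(J(\mu),J(\nu))$. We prove that *every* Lipschitz wall satisfies

$$J(\gamma)-J^*\ge \frac{c}{1+|\dot\gamma|_\infty},$$

and that

$$c\rho^{-2/3}\le\min(\mathcal P_\rho)-J^*\le C\rho^{-2/3}\qquad(\rho\ge1).$$

The value $J^*$ is attained only by *combs*, that is, by walls which equal $\mu$ or $\nu$ between finitely many break points and may carry needles at these points. In the small noise setting of Section 5 the number of break points lies between two multiples of $\log(1/\delta)$. Thus the best fit oscillates more as the data improve.

Constraints on derivatives of the boundary are a standard route to existence [8]. For Dirichlet problems over arbitrary open sets, minimizers may fail to exist [2]. In the plane, Šverák's theorem [13] restores existence when the complement has a bounded number of components. It covers the existence of our relaxed minimizers, but it gives neither their form nor a rate. Finite structure is known for other problems, such as compliance with a length penalty [3]. Our structure theorem has antecedents in Schiffer's slit domains for extremal conformal maps [4], in the bang-bang principle of control theory [14], and in Parker's finite sums of point masses as best fits in one-dimensional electromagnetic induction [11]. We know of no earlier lower bound for the dependence of the optimal value on $\rho$, and of no earlier count of the teeth.

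A simple example shows the mechanism. Let $f=2$, $\gamma\equiv\alpha\in(\mu,\nu)$ and $\mathcal C=\{x_0\}\times[0,1]$, and take $z=u_\alpha+\sum_{j\ge1}e_j\cos\pi jy$. Then $\alpha$ is the best flat wall, but separation of variables gives

$$DJ(\alpha)\varphi=2(1-\alpha)\int_0^1\Big(\sum_{j\ge1}e_j\,\frac{\sinh\pi j(1-x_0)}{\sinh\pi j(1-\alpha)}\cos\pi jy\Big)\varphi(y)\,dy .$$

For any nonzero noise in $L^2$ the density is analytic and has finitely many zeros. At every other point it pushes the wall towards $\mu$ or $\nu$. In conformal coordinates the analyticity of the adjoint flux persists for arbitrarily rough walls.

Section 2 sets up the relaxed problem and the conformal coordinates. The structure theorem is proved in Section 3, the bounds on the optimal value in Section 4, and the count of the teeth in Section 5. The proofs of the lemmas are collected in the appendix.

## 2. Problem formulation

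Fix $0<\mu<\nu<\bar\nu<1$. All functions are extended evenly in $y$ to $\mathbb T=\mathbb R/2\mathbb Z$. This turns the mixed problem into a Dirichlet problem on a cylinder with complex coordinate $\zeta=x+iy$. Let $\mathcal U$ be the set of even upper semicontinuous functions $\gamma:\mathbb T\to[\mu,\nu]$, and put

$$\Omega_\gamma=\{\gamma(y)<x<1\},\qquad K_\gamma=\{0\le x\le\gamma(y)\}.$$

Values at single points matter, since they describe horizontal needles. Let $d(\gamma,\tilde\gamma)$ be the Hausdorff distance between $K_\gamma$ and $K_{\tilde\gamma}$. A Hausdorff limit of such sets is again of this form, so $(\mathcal U,d)$ is compact. Throughout we assume

$$f\in L^\infty,\qquad f\ge0,\qquad f\not\equiv0\ \text{ on }\{\nu<x<1\},$$

and we write $F=|f|_\infty$.

The state $u_\gamma\in H^1_0(\Omega_\gamma)$ solves $-\Delta u=f$. Let $\omega_\gamma$ be the harmonic function in $\Omega_\gamma$ which equals $1$ on $x=1$ and $0$ on the rest of the boundary. Both functions are extended by zero to $K_\gamma$. They are continuous, because every boundary point is the end of a segment in the complement. They are positive in $\Omega_\gamma$ and decrease when $\gamma$ increases. The maximum principle gives

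$$u_\gamma\le F/8,\qquad \frac{x-\nu}{1-\nu}\le\omega_\gamma\le\frac{x-\mu}{1-\mu}\qquad\text{in }\Omega_\gamma. \tag{2.1}$$

We admit two kinds of observation measure:

- (O1) arc length on a compact simple $C^1$ arc $\mathcal C\subset(\bar\nu,1)\times[0,1]$ which meets $y=0$ and $y=1$ at most at its ends;
- (O2) unit masses at $n$ distinct points of $(\bar\nu,1)\times(0,1)$.

Let $\sigma$ be the average of this measure and its mirror image in $y=0$, and let $\Sigma$ be the support of $\sigma$. For even $z\in L^2(\sigma)$ define

$$r_\gamma=u_\gamma-z,\qquad J(\gamma)=\int r_\gamma^2\,d\sigma,\qquad J^*=\inf_{\mathcal U}J .$$

Positive constants $c,C$ may depend on the fixed data, but not on the wall.

**Lemma 2.1.** *Let $\gamma,\tilde\gamma\in\mathcal U$.*

*(i) $|u_\gamma-u_{\tilde\gamma}|_\infty+|\omega_\gamma-\omega_{\tilde\gamma}|_\infty\le C\,d(\gamma,\tilde\gamma)^{1/2}$.*

*(ii) Let $b>0$ and $\gamma\le\tilde\gamma$. If for each $y\in\mathbb R$ there is $y'\in\mathbb R$ with $\tilde\gamma(y)\le\gamma(y')-(y-y')^2/b^2$, then $|u_\gamma-u_{\tilde\gamma}|_\infty\le6Fb$.*

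By (i), $J^*$ is attained. It is also the infimum over smooth walls: apply (ii) to the Lipschitz wall $\max_{y'}(\gamma(y')-(y-y')^2/b^2)$ and mollify.

The domain $\Omega_\gamma$ is doubly connected. Hence there are a number $R=R_\gamma$ and a conformal map

$$\Psi_\gamma=s+it:\ \Omega_\gamma\to A_R=(0,R)\times\mathbb T,\qquad s=R\,\omega_\gamma,\qquad \Psi_\gamma(1)=R .$$

It commutes with complex conjugation. We denote its inverse by $\Phi_\gamma$, write $w=s+it$, and omit the index $\gamma$ when convenient.

**Lemma 2.2.** *We have $1-\nu\le R_\gamma\le1-\mu$, with equality only for $\gamma\equiv\nu$ and $\gamma\equiv\mu$, respectively. The maps $\gamma\mapsto R_\gamma$ and $\gamma\mapsto\Psi_\gamma\in C^1([\bar\nu,1]\times\mathbb T)$ are continuous.*

In the next lemma $y$ and $t$ are lifted to $\mathbb R$.

**Lemma 2.3.** *For every $y$ the limit $i\tau(y)=\lim_{x\downarrow\gamma(y)}\Psi(x+iy)$ exists. The real function $\tau$ is odd and strictly increasing, and $\tau(y+2)=\tau(y)+2$. If $\tau(a)<t<\tau(b)$, then $a<\operatorname{Im}\Phi(w)<b$ for all $w$ near $it$ with $\operatorname{Re}w>0$.*

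Let $G_\gamma$ and $G_{A_R}$ be the Green functions of $-\Delta$ on $\Omega_\gamma$ and $A_R$. For $\xi\in\Sigma$ put

$$P_\gamma(\xi,t)=\partial_sG_{A_R}(\Psi(\xi),s+it)\big|_{s=0}.$$

By (2.1), $\Psi(\Sigma)$ stays away from $\partial A_R$, so $c\le P_\gamma\le C$. We define the adjoint state and its flux in conformal coordinates by

$$\lambda_\gamma=-2\int G_\gamma(\cdot,\xi)\,r_\gamma(\xi)\,d\sigma(\xi),$$

$$m_\gamma(t)=\partial_s(\lambda_\gamma\circ\Phi)(it)=-2\int P_\gamma(\xi,t)\,r_\gamma(\xi)\,d\sigma(\xi). \tag{2.2}$$

The function $m_\gamma$ is even. By Lemmas 2.1 and 2.2, the map $\gamma\mapsto m_\gamma\in C(\mathbb T)$ is continuous on $\mathcal U$.

**Lemma 2.4.** *If $J(\gamma)>0$, then $m_\gamma$ has finitely many zeros. In case (O2) at most $2n$ of them lie in $(0,1)$.*

## 3. Structure of the relaxed minimizers

We call $\gamma\in\mathcal U$ a *comb* if there are points $0=y_0<y_1<\dots<y_{k+1}=1$ such that on each interval $(y_i,y_{i+1})$ either $\gamma\equiv\mu$ or $\gamma\equiv\nu$. The least such $k$ is the number $N(\gamma)$ of break points. It is our count of the teeth.

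**Theorem 3.1.** *Let $\gamma$ be a local minimizer of $J$ on $(\mathcal U,d)$ with $J(\gamma)>0$. Then $\gamma$ is a comb, and $N(\gamma)$ is at most the number of zeros of $m_\gamma$ in $(0,1)$. In case (O2), $N(\gamma)\le2n$.*

*Proof.* No regularity of $\gamma$ is known in advance, so we use finite comparisons. Let $\gamma_\varepsilon\in\mathcal U$ satisfy $d(\gamma_\varepsilon,\gamma)\le\varepsilon$, and put $v=u_{\gamma_\varepsilon}-u_\gamma$. By Lemma 2.1,

$$J(\gamma_\varepsilon)-J(\gamma)=2\int rv\,d\sigma+O\big(\sqrt\varepsilon\,\max_\Sigma|v|\big). \tag{3.1}$$

*Step 1: If $\gamma(y)<\nu$, then $m(\tau(y))\ge0$.*

Raise $\gamma$ by a small $\varepsilon$ at the points $\pm y$ only. This removes from $\Omega_\gamma$ a set $S$ of one or two segments. The function $v$ is harmonic in $\Omega_\gamma\setminus S$. It dominates the subharmonic function $-u_\gamma$ and agrees with it on $S$. Hence $v$ is subharmonic in $\Omega_\gamma$. It vanishes on $\partial\Omega_\gamma$ and is negative on $S$. The Riesz representation gives

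$$v=-\int G_\gamma(\cdot,\zeta)\,d\kappa(\zeta)$$

with a nonzero positive measure $\kappa$ on $S$.

For $\xi\in\Sigma$ and $\zeta\in S$, the quantities $G_\gamma(\xi,\zeta)$ and $s(\zeta)$ are comparable. Thus $M=\int s\,d\kappa\in(0,\infty)$ and $\max_\Sigma|v|\le CM$. By Lemma 2.3 and the evenness of $m$, we have $\lambda/s\to m(\tau(y))$ uniformly on $S$ as $\varepsilon\to0$. Since $2\int rv\,d\sigma=\int\lambda\,d\kappa$, formula (3.1) becomes

$$0\le J(\gamma_\varepsilon)-J(\gamma)=M\big(m(\tau(y))+o(1)\big).$$

*Step 2: If $0<a<b<1$ and $m>0$ on $[\tau(a),\tau(b)]$, then $\gamma\equiv\mu$ on $(a,b)$.*

Let $E=(a,b)\cup(-b,-a)\subset\mathbb T$. Put $\gamma_\varepsilon=\max(\mu,\gamma-\varepsilon)$ on $E$ and $\gamma_\varepsilon=\gamma$ elsewhere. Since $E$ is open, $\gamma_\varepsilon\in\mathcal U$. Now $v$ is bounded, nonnegative and harmonic in $\Omega_\gamma$, and it vanishes on $x=1$. Therefore

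$$v(\xi)=\int_{\mathbb T}P(\xi,t)\,v^*(t)\,dt\qquad(\xi\in\Sigma),$$

where $v^*\ge0$ is the boundary function of $v\circ\Phi$ on $s=0$.

Let $t\in(\tau(-a),\tau(a))\cup(\tau(b),\tau(2-b))$. By Lemma 2.3, as $w\to it$ the point $\Phi(w)$ accumulates only at points of $K_\gamma$ with $y\notin E$. These belong to $K_{\gamma_\varepsilon}$, so $v^*(t)=0$. Hence $v^*$ is supported in $\pm[\tau(a),\tau(b)]$.

Suppose that $\gamma(y)>\mu$ for some $y\in(a,b)$. Then $v>0$ at the boundary point $(\gamma(y),y)$, and so $M=\int v^*dt>0$. By (2.2) and (3.1),

$$J(\gamma_\varepsilon)-J(\gamma)=-\int_{\mathbb T}m\,v^*\,dt+O(\sqrt\varepsilon\,M).$$

This is negative for small $\varepsilon$, a contradiction.

*Step 3.* Let $t_1,\dots,t_k$ be the zeros of $m$ in $(0,1)$; there are finitely many by Lemma 2.4. Put $y_i=\sup\{y:\tau(y)<t_i\}$. The function $\tau$ is strictly increasing, with $\tau(0)=0$ and $\tau(1)=1$. It therefore maps each component $I$ of $(0,1)\setminus\{y_1,\dots,y_k\}$ into an interval on which $m$ has a strict sign. If the sign is negative, Step 1 gives $\gamma\equiv\nu$ on $I$. If it is positive, Step 2 gives $\gamma\equiv\mu$ on $I$. □

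**Remark 3.1.** The sign condition on $f$ cannot be omitted. Given $\gamma^\circ\in\mathcal U\cap C^2(\mathbb T)$, put $u^\circ=(x-\gamma^\circ(y))_+^2(1-x)$, $f=-\Delta u^\circ$ and $z=u^\circ+1$. The maximum principle gives $u_\gamma\le u^\circ=u_{\gamma^\circ}$ for every $\gamma$. Thus the smooth wall $\gamma^\circ$ is optimal, although $J^*>0$.

## 4. Dependence of the optimal value on the bound

A wall in a Sobolev space is understood to be continuous. For $\rho\ge1$ define

$$j_{k,p}(\rho)=\inf\{J(\gamma):\gamma\in\mathcal U,\ |\gamma|_{W^{k,p}(0,1)}\le\rho\},$$

so that $j_{2,2}(\rho)$ is the value of $(\mathcal P_\rho)$. We assume

$$0<J^*<\min(J(\mu),J(\nu)). \tag{N}$$

Neither inequality can be dropped. If the data come exactly from an $H^2$ wall, or if one of the two extreme flat walls is optimal, then $j_{2,2}(\rho)=J^*$ for large $\rho$. In Section 5 we verify (N) for a class of noisy data.

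**Theorem 4.1.** *Assume (N).*

*(i) Let $1<p\le\infty$ and $q=1-1/p$. There is $c>0$ such that*

$$J(\gamma)-J^*\ge c\,(1+|\dot\gamma|_{L^p})^{-1/q}\qquad\text{for all }\gamma\in\mathcal U\cap W^{1,p}.$$

*(ii) Let $k\in\{1,2\}$, $1\le p\le\infty$ and $(k,p)\ne(1,1)$. Then*

$$c\,\rho^{-1/(k-1/p)}\le j_{k,p}(\rho)-J^*\le C\rho^{-1/(k-1/p)}\qquad(\rho\ge1).$$

*In the remaining case, $j_{1,1}(\rho)=J^*$ for large $\rho$.*

We shall use the elementary inequality

$$|\dot\gamma|_\infty\le C\big(h^{-1}|\gamma|_\infty+h^{1-1/p}|\ddot\gamma|_{L^p}\big),\qquad 0<h\le1. \tag{4.1}$$

Together with Theorem 4.1 and Theorem 3.1 it has the following consequence.

**Corollary 4.1.** *Assume (N), and let $\gamma_\rho$ solve $(\mathcal P_\rho)$. Then $c\rho^{2/3}\le|\dot\gamma_\rho|_\infty\le C\rho^{2/3}$ for large $\rho$. Every accumulation point of $\gamma_\rho$ in $(\mathcal U,d)$ as $\rho\to\infty$ is a discontinuous comb.*

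The proof of the theorem needs two lemmas on smooth walls. If $\gamma\in\mathcal U\cap C^2(\mathbb T)$, then by Kellogg's theorem [12, Chapter 3] $\Phi$ is $C^1$ up to the boundary, with $\Phi'\neq0$. We write $\Phi(it)=X(t)+iY(t)$. Thus $Y=\tau^{-1}$, $X=\gamma\circ Y$ and $\dot Y=\operatorname{Re}\Phi'(it)$. The first lemma is the gradient formula of [9] in these coordinates.

**Lemma 4.1.** *If $\gamma$ and $\gamma+\varphi$ belong to $\mathcal U\cap C^2(\mathbb T)$, then*

$$\frac{d}{d\varepsilon}J(\gamma+\varepsilon\varphi)\Big|_{\varepsilon=0^+}=\int_{\mathbb T}m_\gamma(t)\,g_\gamma(t)\,\operatorname{Re}\frac1{\Phi'(it)}\;\varphi(Y(t))\,dt .$$

*Here $g_\gamma(t)=\partial_s(u_\gamma\circ\Phi)(it)\ge c_0$, with $c_0>0$ independent of $\gamma$.*

**Lemma 4.2.** *Let $1<p\le\infty$, $q=1-1/p$ and $\eta>0$. There is $c_\eta>0$ with the following property. If $\gamma\in\mathcal U\cap C^2(\mathbb T)$, $L\ge1$ and $|\dot\gamma|_{L^p(\mathbb T)}\le2L^q$, then*

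$$\min\Big(\operatorname{Re}\Phi'(it),\ \operatorname{Re}\frac1{\Phi'(it)}\Big)\ge\frac{c_\eta}{L}$$

*for all $t\in\mathbb T$ outside a set of measure at most $\eta$.*

*Proof of Theorem 4.1.* Steps 1–3 prove (i), and Step 4 proves (ii).

*Step 1: Almost stationary walls.* If (i) fails, there are walls $\gamma_n$ and numbers $L_n\ge1$, $\varepsilon_n\to0$ with

$$|\dot\gamma_n|_{L^p(\mathbb T)}\le L_n^q,\qquad J(\gamma_n)<J^*+\varepsilon_n/L_n .$$

Mollifying with an even kernel, we may assume $\gamma_n\in C^2(\mathbb T)$. Put $B_n=L_n^2+|\ddot\gamma_n|_\infty$ and

$$\|\varphi\|_n=\max\big(|\varphi|_\infty,\ L_n^{-q}|\dot\varphi|_{L^p},\ B_n^{-1}|\ddot\varphi|_\infty\big).$$

Landau's inequality $|\dot\varphi|_\infty^2\le2|\varphi|_\infty|\ddot\varphi|_\infty$ shows that

$$\|\varphi_1\varphi_2\|_n\le6\|\varphi_1\|_n\|\varphi_2\|_n. \tag{4.2}$$

The set $\mathcal U\cap C^2(\mathbb T)$ is complete for this norm, and $J$ is continuous on it. By Ekeland's principle [5] we can replace $\gamma_n$ by a wall at distance at most $1$, again called $\gamma_n$, without increasing $J$, so that

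$$\|\gamma_n\|_n\le2,\qquad J(\gamma)\ge J(\gamma_n)-\frac{\varepsilon_n}{L_n}\|\gamma-\gamma_n\|_n\quad\text{for all }\gamma\in\mathcal U\cap C^2(\mathbb T). \tag{4.3}$$

Along a subsequence, $\gamma_n$ converges in $d$ to a minimizer $\gamma_*$. Then $R_n\to R_*$, and $m_n\to m_*$ uniformly.

*Step 2: A fixed part of the wall stays away from both bounds.* The functions $\operatorname{Re}\Phi_n$ take values in $[0,1]$. Their Dirichlet integrals equal the areas of $\Omega_{\gamma_n}$, which are at most $2$. Since $R_n\ge1-\nu$, their traces $X_n$ are bounded in $H^{1/2}(\mathbb T)$. A subsequence converges a.e. to an even function $X\in H^{1/2}(\mathbb T)$ with values in $[\mu,\nu]$.

The mean of $\operatorname{Re}\Phi_n$ over the circle $s=\text{const}$ equals $1$ at $s=R_n$. By the Cauchy–Riemann equations its $s$-derivative is $1$. Hence $X_n$ has mean $1-R_n$, and $X$ has mean $1-R_*$. By (N) and Lemma 2.2 this number lies strictly between $\mu$ and $\nu$. A function in $H^{1/2}(\mathbb T)$ which takes at most two values is constant [1]. Thus, with

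$$\psi(x)=(x-\mu)(\nu-x),$$

we have $\psi(X)>0$ on a set of positive measure.

By Lemma 2.4, $m_*$ has finitely many zeros. We can therefore choose $\eta>0$, a sign $\varsigma=\pm1$, and compact intervals $I'\subset I\subset(0,1)$ such that:

- $\varsigma m_*\ge2\eta$ on $I$;
- $I\setminus I'$ consists of two intervals of length at least $2\eta$;
- $\{t\in I':\psi(X(t))>\eta\}$ has measure greater than $2\eta$.

For large $n$ it follows that

$$\varsigma m_n\ge\eta\ \text{ on }\pm I,\qquad \big|\{t\in I':\psi(X_n(t))>\eta\}\big|\ge2\eta. \tag{4.4}$$

*Step 3: A descent direction.* By Lemma 4.2, each of the two intervals forming $Y_n(I\setminus I')$ has length at least $\eta c_\eta/L_n$. Choose an even smooth function $0\le\chi_n\le1$ which equals $1$ on $Y_n(I')$ and vanishes outside $\pm Y_n(I)$, using transitions of a fixed profile and of exactly this length. Then $|\dot\chi_n|_{L^p}\le CL_n^q$ and $|\ddot\chi_n|_\infty\le CL_n^2$. By (4.2), the direction

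$$\varphi_n=-\varsigma\,\chi_n\,\psi(\gamma_n)$$

satisfies $\|\varphi_n\|_n\le C$. Since $0\le\psi(x)\le\min(x-\mu,\nu-x)$ on $[\mu,\nu]$, we have $\gamma_n+\varphi_n\in\mathcal U$.

For this direction the integrand in Lemma 4.1 is nonpositive. By (4.4) and Lemma 4.2 it is at most $-c_0\eta^2c_\eta/L_n$ on a set of measure at least $\eta$. Comparison with (4.3) gives

$$-\frac{C\varepsilon_n}{L_n}\le\frac{d}{d\varepsilon}J(\gamma_n+\varepsilon\varphi_n)\Big|_{\varepsilon=0^+}\le-\frac{c_0\,c_\eta\,\eta^3}{L_n}.$$

This is impossible for large $n$, and (i) is proved.

*Step 4.* The lower bound in (ii) for $k=1$ is (i). For $k=2$, take $h=\rho^{-1/(2-1/p)}$ in (4.1) and apply (i) with $p=\infty$.

For the upper bound let $\gamma$ be a minimizer on $\mathcal U$. By Theorem 3.1 it is a comb, say with value $c_i$ on $(y_i,y_{i+1})$. Let $\beta(t)=(1-t^2)_+^2$. For small $h$ define on $[y_i,y_{i+1}]$

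$$\gamma_h(y)=c_i+(\gamma(y_i)-c_i)\,\beta\Big(\frac{y-y_i}{h}\Big)+(\gamma(y_{i+1})-c_i)\,\beta\Big(\frac{y-y_{i+1}}{h}\Big).$$

The coefficients of $\beta$ are nonnegative by upper semicontinuity. Let $a_0$ be the least positive one. The pieces join in a $C^1$ manner, $\gamma\le\gamma_h\le\nu$, and $|\gamma_h|_{W^{k,p}}\le Ch^{1/p-k}$.

Since $\beta(t)\le1-t^2$ for $|t|\le1$, Lemma 2.1(ii) applies with $b=h/\sqrt{a_0}$. Hence $J(\gamma_h)\le J^*+Ch$. Taking $h$ to be a suitable multiple of $\rho^{-1/(k-1/p)}$ proves the upper bound for large $\rho$. For bounded $\rho$ it follows from the boundedness of $J$. If $k=p=1$, the norms of $\gamma_h$ are bounded and we let $h\to0$. □

## 5. The number of teeth

As in the numerical examples of [9], let $\mathcal C=\{x_0\}\times[0,1]$, where $\bar\nu<x_0<1$. In this section we assume $f\ge f_0>0$. Let $\gamma^\dagger\in\mathcal U$ be Lipschitz with $\mu<\gamma^\dagger<\nu$, let $u^\dagger$ be its state, and consider

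$$z=u^\dagger+\delta e\quad\text{on }\mathcal C .$$

Write $\hat a_j=\int_0^1a(y)\cos\pi jy\,dy$. The fixed noise profile $e\in L^2(0,1)$ is assumed to be rough, in the sense that for some $A>0$

$$|\hat e_j|\ge j^{-A}\quad\text{for all large }j. \tag{5.1}$$

This is a mild requirement. It holds for $e(y)=y^2$. By the Borel–Cantelli lemma it also holds almost surely for $\sum j^{-b}Z_j\cos\pi jy$, where $b>1/2$ and the $Z_j$ are independent standard Gaussians. The constants below do not depend on $\delta$.

**Theorem 5.1.** *Under these assumptions, (N) holds for all small $\delta>0$, and every minimizer $\gamma$ of $J$ on $\mathcal U$ is a comb with*

$$c\log\frac1\delta\le N(\gamma)\le C\log\frac1\delta .$$

The lower bound comes from the following result, which applies to all combs. Its proof uses the classical principle that sign changes on the boundary limit the growth of a harmonic function; see [10].

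**Proposition 5.1.** *Every comb $\gamma$ satisfies $|u_\gamma-u^\dagger|_{L^2(\sigma)}\ge \exp(-C(N(\gamma)+1))$.*

*Proof.* Put $v=u_\gamma-u^\dagger$ and $\bar\gamma=\max(\gamma,\gamma^\dagger)$. Then $v$ is harmonic in $\Omega_{\bar\gamma}=\Omega_\gamma\cap\Omega_{\gamma^\dagger}$. The boundary of this domain is a finite union of Lipschitz arcs. Hence $\Phi=\Phi_{\bar\gamma}$ extends continuously to $\overline{A_R}$ [12, Chapter 2]. Let $v^*(t)=v(\Phi(it))$. We call the points $\pm y_i\in\mathbb T$, including $0$ and $1$, exceptional. Their number is $M=2N(\gamma)+2$.

*Step 1: The sign of $v^*$.* On $\partial\Omega_{\bar\gamma}$, $v$ is positive exactly on the graph of $\gamma^\dagger$ over the open set $\{\gamma<\gamma^\dagger\}$. This set has at most $M$ components, and over it the boundary correspondence is a homeomorphism. Thus $\{v^*>0\}$ is either $\mathbb T$ or a union of at most $M$ disjoint arcs $(\alpha_l,\beta_l)$. Put $T=1$ in the first case, and otherwise

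$$T(t)=-\prod_l\sin\frac{\pi(t-\alpha_l)}2\,\sin\frac{\pi(t-\beta_l)}2 .$$

Then $Tv^*\ge0$ and $|T|\le1$. Moreover $T=\sum_{|j|\le M}T_je^{i\pi jt}$ with $|T_j|\le1$. Since $\int_{\mathbb T}\log(1/|T|)\,dt\le4M\log2$, we have $|T|\ge2^{-8M}$ outside a set of measure at most $1/2$.

*Step 2: The size of $v^*$.* Let $Z$ be the set of points $(\gamma^\dagger(y),y)$ with $y$ exceptional. Let $h$ be small, and let $\zeta=\Phi(it)=(x,y)$ have distance at least $h$ from $Z$. There are two cases.

If $\zeta\in\Omega_{\gamma^\dagger}$, then $u_\gamma(\zeta)=0$. Either $x=\nu$, or $y$ is exceptional and $x\ge\gamma^\dagger(y)+h$. Hence the disc $B(\zeta,ch)$ lies in $\Omega_{\gamma^\dagger}$.

Otherwise $x=\gamma^\dagger(y)$ and $u^\dagger(\zeta)=0$. Then $y$ has distance at least $ch$ from the exceptional points, and $\gamma=\mu$ on the interval containing $y$. Hence a disc $B(\zeta,ch)$ lies in $\Omega_\gamma$.

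In both cases, comparison with the solution of $-\Delta u=f_0$ which vanishes on the boundary of the disc gives $|v(\zeta)|\ge ch^2$.

Each point of $Z$ is the end of a segment of length at least $\mu$ in $K_{\bar\gamma}$. We apply Beurling's projection theorem [6, Chapter III] after the map $\zeta\mapsto e^{\pi\zeta}$. It shows that the part of the boundary within distance $h$ of such a point has harmonic measure at most $C\sqrt h$, seen from $(x_0,0)$. Since $P_{\bar\gamma}\ge c$,

$$|\{t:\operatorname{dist}(\Phi(it),Z)<h\}|\le CM\sqrt h .$$

Taking $h=c/M^2$, we obtain $|v^*|\ge cM^{-4}$ outside a set of measure at most $1/2$.

*Step 3.* Since $\mathbb T$ has length $2$, Steps 1 and 2 give $\int_{\mathbb T}Tv^*dt\ge cM^{-4}2^{-8M}$. Consequently

$$\Big|\int_{\mathbb T}v^*e^{i\pi jt}\,dt\Big|\ge e^{-CM}\quad\text{for some }|j|\le M .$$

Put $x_1=(1+x_0)/2$ and $\vartheta=(x_1-\mu)/(1-\mu)$. The function $v\circ\Phi$ is harmonic and vanishes on $s=R$. Passing from $s=0$ to $s=\vartheta R$ therefore multiplies its $j$-th Fourier coefficient by

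$$\frac{\sinh \pi j(1-\vartheta)R}{\sinh\pi jR}\ge c\,e^{-\pi M},$$

where the quotient means $1-\vartheta$ for $j=0$. So $|v|\ge e^{-CM}$ at some point with $\omega_{\bar\gamma}=\vartheta$. By (2.1) this point lies in $\{x\ge x_1\}$. There $|v|\le C|v|_{L^2(\sigma)}$, by the Poisson formula for $(x_0,1)\times\mathbb T$. □

*Proof of Theorem 5.1.* Let $\gamma$ be a minimizer and put $v=u_\gamma-u^\dagger$, so that $r=v-\delta e$ on $\Sigma$. From $J(\gamma)\le J(\gamma^\dagger)$ we obtain

$$|v|_{L^2(\sigma)}\le2\delta|e|_{L^2}. \tag{5.2}$$

*Step 1: Condition (N) and the lower bound.* Suppose that a wall $\tilde\gamma$ satisfies $u_{\tilde\gamma}=u^\dagger$ on $\Sigma$. The two states then agree for $x>x_0$. By unique continuation they agree on the closure of $\Omega_{\max(\tilde\gamma,\gamma^\dagger)}$. Hence both vanish at each point $(\max(\tilde\gamma,\gamma^\dagger)(y),y)$, and positivity forces $\tilde\gamma=\gamma^\dagger$.

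It follows that $J(\mu)$ and $J(\nu)$ stay away from zero as $\delta\to0$, while $J^*\le C\delta^2$. By (5.2) and compactness, it also follows that $d(\gamma,\gamma^\dagger)\to0$, uniformly over all minimizers.

The function $v$ is harmonic in $\nu<x<1$, vanishes on $x=1$, and is bounded by $F$. Thus $|\hat v_j(x_0)|\le Fe^{-\pi j(x_0-\nu)}$. Take

$$j=\Big\lceil\frac{2\log(1/\delta)}{\pi(x_0-\nu)}\Big\rceil .$$

By (5.1), for small $\delta$,

$$|\hat r_j|\ge\delta j^{-A}-F\delta^2\ge\delta^2. \tag{5.3}$$

In particular $J^*>0$. So (N) holds and $\gamma$ is a comb. Proposition 5.1 and (5.2) give $N(\gamma)\ge c\log(1/\delta)$.

*Step 2: The upper bound.* On $(\nu,1)$ the coefficient $\hat\lambda_j(x)$ of the adjoint state satisfies $\hat\lambda_j''=\pi^2j^2\hat\lambda_j$ away from $x_0$. Its derivative jumps by $\hat r_j$ at $x_0$, and $\hat\lambda_j(1)=0$. Testing with $S(x)=\sinh\pi j(1-x)$ on $(\bar\nu,1)$ gives

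$$\hat r_j\,S(x_0)=\hat\lambda_j(\bar\nu)S'(\bar\nu)-\hat\lambda_j'(\bar\nu)S(\bar\nu).$$

Both $|\hat\lambda_j'(\bar\nu)|$ and $\pi j|\hat\lambda_j(\bar\nu)|$ are at most $\max_{x=\bar\nu}|\nabla\lambda|$. By (5.3) and the choice of $j$,

$$\max_{x=\bar\nu}|\nabla\lambda|\ge\delta^{C}. \tag{5.4}$$

For $\nu<a<1$ let $O_a$ be the union of $\Psi_{\gamma^\dagger}(\Omega_{\gamma^\dagger}\cap\{x<a\})$, its mirror image in $s=0$, and the circle $s=0$. This set is open and connected. Fix $\bar\nu<a_1<a_2<x_0$, and put $Q=\overline{O_{a_1}}$ and $O=O_{a_2}$. For small $\delta$, Lemma 2.2 shows that $\Psi_\gamma(\{x=\bar\nu\})\subset Q$. It also shows that $O$ keeps a fixed distance from $\Psi_\gamma(\Sigma)$ and from $s=R_\gamma$.

Extend $\lambda\circ\Phi_\gamma$ oddly in $s$, and put $H=\partial_w(\lambda\circ\Phi_\gamma)$. Then $H$ is holomorphic in $O$, $|H|\le C_1$ there, and $H(it)=m(t)/2$. By (5.4) and Lemma 2.2 there is $w_0\in Q$ with $|H(w_0)|\ge\delta^C$. The Poisson–Jensen inequality gives

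$$\sum_{w\in O:\,H(w)=0}2\pi\,G_O(w_0,w)\le\log\frac{C_1}{|H(w_0)|}\le C\log\frac1\delta .$$

The Green function $G_O$ has a positive lower bound on $Q\times Q$. Hence $m$ has at most $C\log(1/\delta)$ zeros, and Theorem 3.1 completes the proof. □

## 6. Appendix

*Proof of Lemma 2.1.* Lift all sets periodically to the plane. For $\zeta_*\in K_\gamma$ let $h=\operatorname{Re}\sqrt{\zeta-\zeta_*}$, with the principal branch. The cut misses $\Omega_\gamma$, so $h$ is positive and harmonic there. Moreover

$$2h^2=|\zeta-\zeta_*|+\operatorname{Re}(\zeta-\zeta_*).$$

On $D=\Omega_\gamma\cap\{h<1\}$ this implies $|\zeta-\zeta_*|<3$, and hence $|\nabla h|^2=1/(4|\zeta-\zeta_*|)\ge1/12$. The function $B=6F(2h-h^2)$ thus satisfies $-\Delta B\ge F$ in $D$. By (2.1), $B\ge u_\gamma$ on $\partial D$. So $u_\gamma\le12Fh$ in $D$, and the same bound is trivial outside $D$. Since $h^2\ge1-\nu$ on $x=1$, comparison on $\Omega_\gamma\cap\{h^2<1-\nu\}$ likewise gives $\omega_\gamma\le h/\sqrt{1-\nu}$.

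The difference $u_\gamma-u_{\tilde\gamma}$ is harmonic in $\Omega_\gamma\cap\Omega_{\tilde\gamma}$. Therefore

$$|u_\gamma-u_{\tilde\gamma}|_\infty\le\max\Big(\max_{K_{\tilde\gamma}}u_\gamma,\ \max_{K_\gamma}u_{\tilde\gamma}\Big),$$

and the same holds for $\omega$. Since $h\le|\zeta-\zeta_*|^{1/2}$, this proves (i).

For (ii) let $\zeta=(x,y)\in K_{\tilde\gamma}$ and take $\zeta_*=(\gamma(y'),y')$. The number $a=\gamma(y')-x$ satisfies $(y-y')^2\le ab^2$. Hence $2h^2\le\sqrt{a^2+ab^2}-a\le b^2/2$, and $u_\gamma(\zeta)\le6Fb$. □

*Proof of Lemma 2.2.* For $\nu<x<1$ the mean of $s_x=t_y$ over $\mathbb T$ equals $1$. If $\bar\omega$ is the mean of $\omega_\gamma(\nu,\cdot)$, it follows that $R(1-\bar\omega)=1-\nu$. By (2.1), $0\le\bar\omega\le(\nu-\mu)/(1-\mu)$, which gives the bounds on $R$.

If $\bar\omega=0$, the circle $x=\nu$ lies in $K_\gamma$, so $\gamma\equiv\nu$. At the other extreme the strong maximum principle gives $\omega_\gamma=(x-\mu)/(1-\mu)$ in $\Omega_\gamma$, so $\gamma\equiv\mu$.

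By Lemma 2.1, $R$ and $s$ depend continuously on $\gamma$. Reflection in $x=1$, interior estimates and the Cauchy–Riemann equations give the continuity of $\Psi_\gamma$. □

*Proof of Lemma 2.3.* We use the following fact [12, Proposition 2.14]. Under a conformal map of a simply connected domain onto a disc, a curve ending at a boundary point goes to a curve ending at a point of the circle, and distinct endpoints go to distinct endpoints.

Apply this to the lift of $\Psi$, whose range is the strip $0<s<R$, and to the segments $\ell_y=(\gamma(y),1)\times\{y\}$. The image of $\ell_y$ cannot tend to an infinite end of the strip, since the image of $\ell_{y+2}$ would tend to the same end. Also $s\to0$ at the left end of $\ell_y$. Thus $\tau$ is well defined and injective, and it inherits the symmetries of $\Psi$.

The curves $\Psi(\ell_y)$ are disjoint crosscuts of the strip, and their ends on $s=R$ are ordered as $y$ is. So $\tau$ is increasing. Finally, the part of $\Omega_\gamma$ with $a<y<b$ is mapped onto the region between $\Psi(\ell_a)$ and $\Psi(\ell_b)$. This region contains a half-disc about each point $it$ with $\tau(a)<t<\tau(b)$. □

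*Proof of Lemma 2.4.* The function $\Lambda=\lambda\circ\Phi$ extends harmonically across $s=0$ by odd reflection, so $m$ is real analytic. Suppose that $m\equiv0$. Then $\Lambda$ vanishes near $s=0$. Hence $\lambda$ vanishes on the component $D$ of $\Omega_\gamma\setminus\Sigma$ which contains $\Omega_\gamma\cap\{x<\bar\nu\}$.

In case (O2), $D=\Omega_\gamma\setminus\Sigma$. The logarithmic singularities of $\lambda$ must therefore be absent, so $r=0$ on $\Sigma$. In case (O1), the arc $\mathcal C$ either does not separate the rectangle $(\nu,1)\times(0,1)$ or is a crosscut of it. In either event $\Sigma\subset\overline D$. The function $\lambda$ is continuous, being the potential of an $L^2$ density on $C^1$ arcs. So it vanishes on $\Sigma$, and then everywhere by the maximum principle. Again $r=0$ in $L^2(\sigma)$. Both cases contradict $J(\gamma)>0$, so $m$ has finitely many zeros.

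In case (O2), odd reflection in $s=0$ and $s=R$ makes $\partial_w\Lambda$ an elliptic function with periods $2R$ and $2i$. It has at most $4n$ poles per period cell, all simple, and hence at most $4n$ zeros. On $s=0$ it equals the even function $m/2$. This gives the bound $2n$. □

*Proof of Lemma 4.1.* Let $u_\varepsilon$ be the state for $\gamma_\varepsilon=\gamma+\varepsilon\varphi$, and let $u=u_0$. The domains are uniformly $C^2$. By the global $W^{2,p}$ estimates [7, Chapter 9], the $u_\varepsilon$ are bounded in $C^{1,1/2}(\overline{\Omega_{\gamma_\varepsilon}})$. They converge uniformly to $u$, so $\partial_xu_\varepsilon(\gamma_\varepsilon(y),y)\to u_x(\gamma(y),y)$ uniformly.

The quotient $(u_\varepsilon-u)/\varepsilon$ is harmonic in $\Omega_{\gamma_\varepsilon}\cap\Omega_\gamma$ and vanishes on $x=1$. At $(\max(\gamma,\gamma_\varepsilon)(y),y)$ it equals $-u_x(\gamma(y),y)\varphi(y)+o(1)$, uniformly in $y$. By the maximum principle it converges uniformly on $\Sigma$ to

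$$-\int_{\mathbb T}P(\xi,t)\,u_x(\Phi(it))\,\varphi(Y(t))\,dt .$$

On the wall, $u_x=g\,s_x=g\operatorname{Re}(1/\Phi')$. The formula now follows from (2.2).

Let $c_0=\min_{x=\bar\nu}u_\nu>0$. The function $u_\gamma-c_0s$ is superharmonic in $\Omega_\gamma\cap\{x<\bar\nu\}$. It is nonnegative on the boundary, because $u_\gamma\ge u_\nu$ and $s\le1$. Hence $g\ge c_0$. □

*Proof of Lemma 4.2.* On $s=0$ we have $\Phi'=\dot Y\,(1-i\dot\gamma(Y))$ with $\dot Y>0$. With $a=(1+\dot\gamma(Y)^2)^{1/2}$ this gives

$$\operatorname{Re}\Phi'=\frac{|\Phi'|}{a},\qquad\operatorname{Re}\frac1{\Phi'}=\frac1{a|\Phi'|}. \tag{A.1}$$

On $s=R$ we have $\Phi'=1/s_x\in[1-\nu,(1-\nu)^{-1}]$, by (2.1) and Lemma 2.2. Hence $\operatorname{Re}\Phi'>0$ on $\overline{A_R}$.

We now use the classical argument of Kolmogorov and Smirnov. The principal powers $(\Phi')^{\pm1/2}$ are holomorphic and periodic, and their arguments lie in $(-\pi/4,\pi/4)$. Their integrals over $s=0$ and over $s=R$ agree. Therefore

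$$\int_{\mathbb T}|\Phi'(it)|^{\pm1/2}\,dt\le\sqrt2\int_{\mathbb T}\Phi'(R+it)^{\pm1/2}\,dt\le C,$$

whatever the slope of $\gamma$. So there is $K=K(\eta)$ such that $K^{-1}\le|\Phi'(it)|\le K$ outside a set of measure at most $\eta/2$.

If $p=\infty$, then $a\le3L$. If $p<\infty$, then

$$\int_{\mathbb T}a^{p-1}|\Phi'(it)|\,dt=\int_{\mathbb T}(1+\dot\gamma^2)^{p/2}\,dy\le CL^{p-1}.$$

By Chebyshev's inequality, $a\le C_\eta L$ after removing a further set of measure at most $\eta/2$. The lemma follows from (A.1). □
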